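\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\res}{\mathrm{res}}
\allowdisplaybreaks

\begin{document}
\title{The complexity of the subgradient extragradient method\\ with memory and of related projection methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Each iteration of the modified subgradient extragradient method finds two half-spaces that contain all solutions of the variational inequality, and then forgets them. Its worst-case residual after $N$ iterations has order $N^{-1/2}$, even in the plane. We determine what is gained by projecting onto the intersection of all half-spaces found so far. In each fixed dimension $n$ the order improves to $1/N$, and the best constant is $2^{\Theta(n)}$. For every $\delta>0$, however, the residual can remain of order $N^{-1/2-\delta}$ in dimension $O(\log N)$. In dimension $O(\log^3N)$ it can remain of order $N^{-1/2}$, even for the gradient of a smooth convex function.

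The lower bound in logarithmic dimension also holds for the shrinking projection method. Our construction shows moreover that the level method of Lemar\'echal, Nemirovskii and Nesterov can need $\Omega(\varepsilon^{-2})$ iterations in dimension $O(\log^3(1/\varepsilon))$. Its observed complexity $n\log(1/\varepsilon)$ therefore fails in the worst case, as does every bound polynomial in $n$ and $\log(1/\varepsilon)$.

\section{Introduction}

Let $C\subseteq\R^n$ be nonempty, closed and convex, and let $F:\R^n\to\R^n$ be monotone and Lipschitz continuous. The variational inequality (VI) problem asks for a point $x^*\in C$ with
\begin{equation}\label{vi}
\la F(x^*),x-x^*\ra\ge0\quad\text{for all }x\in C.
\end{equation}
Its solution set is denoted by $SOL(C,F)$. We compare two classes of projection methods for this problem.

Methods of the first class have no memory. The prototype is the extragradient method of Korpelevich \cite{Kor}. Censor, Gibali and Reich \cite{CGR} showed that its second projection may be taken onto a half-space. Dong, Gibali and Jiang \cite{DGJ} combined this idea with the stepsize of He \cite{He} and Sun \cite{Sun}.

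\begin{algorithm}\label{MSEM}{\bf(The modified subgradient extragradient method)}
Fix $\sigma>0$, $\beta,\mu\in(0,1)$ and $\gamma\in(0,2)$. Given $x^k$, let $\alpha_k$ be the largest number in $\{\sigma,\sigma\beta,\sigma\beta^2,\dots\}$ for which
\begin{equation}\label{y}
y^k=P_C(x^k-\alpha_kF(x^k))
\end{equation}
satisfies $\alpha_k\|F(x^k)-F(y^k)\|\le\mu\|x^k-y^k\|$. Stop if $x^k=y^k$. Otherwise put
\begin{gather}
d^k=x^k-y^k-\alpha_k(F(x^k)-F(y^k)),\qquad
\rho_k=\frac{\la x^k-y^k,d^k\ra}{\|d^k\|^2},\label{rho}\\
T_k=\{z\mid\la x^k-\alpha_kF(x^k)-y^k,z-y^k\ra\le0\},\label{T}
\end{gather}
and $x^{k+1}=P_{T_k}(x^k-\gamma\rho_k\alpha_kF(y^k))$.
\end{algorithm}

We measure progress in terms of
\[
\res_N=\min_{0\le k\le N}\|x^k-y^k\|\qquad\text{and}\qquad D=\operatorname{dist}(x^0,SOL(C,F)).
\]
The contraction inequality of \cite{DGJ} gives $\res_N=O(D/\sqrt N)$, and a slow rotation of the plane attains this order (see \cite{Gol} and Remark \ref{rem:plane}). The recent analysis of the same stepsize in \cite{Yoon} gives the same order. Faster rates are known with anchoring \cite{YR} and, for unconstrained biaffine problems, with special stepsize schedules \cite{Wu}.

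Methods of the second class store half-spaces. In Algorithm \ref{MSEM} every solution lies in $T_k$ and in
\begin{equation}\label{H}
H_k=\{z\mid\la F(y^k),z-y^k\ra\le0\},
\end{equation}
and reusing these sets costs no evaluation of $F$ or $P_C$. The method of Ye and He \cite{YeHe} projects the current iterate onto the part of $C$ left by all earlier cuts. The shrinking projection method of Takahashi, Takeuchi and Kubota \cite{TTK} projects the starting point instead. The level method of Lemar\'echal, Nemirovskii and Nesterov \cite{LNN} projects the current iterate onto a level set of the cutting plane model.

The standard estimates for these methods do not benefit from the stored half-spaces, although experience suggests that the benefit is large. The level method has a proved complexity of order $\varepsilon^{-2}$, but it has long been observed to need only about $n\log(1/\varepsilon)$ iterations \cite{LNN,Nem}. Cutting plane methods that move to a center of the remaining region, such as the ellipsoid method, do have bounds polynomial in $n$ and $\log(1/\varepsilon)$; see \cite{Nem,SFJ}. This leads to the following question.
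\vskip 2mm

\textbf{How much faster does a projection method become when it keeps all of its half-spaces?}
\vskip 2mm

We answer it for Algorithm \ref{MEM}, which is Algorithm \ref{MSEM} with $T_k$ replaced by $\bigcap_{i\le k}(T_i\cap H_i)$.

\begin{theorem}\label{main}
Fix $\sigma,\beta,\mu,\gamma$ and $L>0$. Consider Algorithm \ref{MEM} on solvable problems \eqref{vi} in $\R^n$ with $F$ monotone and $L$-Lipschitz continuous.
\begin{itemize}
\item[{\rm(i)}] For every problem, every starting point and every $N\ge1$,
\[
\res_N\le\frac{D}{\sqrt{1-\mu^2}}\,
\min\left\{\frac{3(n+1)4^n}{N},\ \frac1{\sqrt{\gamma(2-\gamma)N}}\right\}.
\]
\item[{\rm(ii)}] For every $\delta>0$ there is $c>0$ such that, for all $n\ge3$ and $N\ge2$, some problem and some $x^0\in C$ give
\[
\res_N\ge cD\min\left\{\frac{2^{cn}}N,\ \frac1{N^{1/2+\delta}}\right\}>0.
\]
\item[{\rm(iii)}] There are $c,c_0>0$ such that, for all $N\ge2$ and $n\ge c_0\log^3N$, some problem in which $F$ is the gradient of a convex function and some $x^0\in C$ give $\res_N\ge cD/\sqrt N>0$.
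\end{itemize}
In {\rm(ii)} and {\rm(iii)} the set $C$ is a half-space and $\alpha_k=\sigma$ for all $k$.
\end{theorem}

Thus memory doubles the exponent of the rate in every fixed dimension $n\ge2$. On the other hand, no bound $\res_N\le K(n)DN^{-1/2-\delta}$ with $\delta>0$ holds when $K(n)=2^{o(n)}$. On the problems in (iii), the method with memory is slower than the projected gradient method, whose residual is $O(D/N)$ \cite[Chapter 10]{Beck}. Theorems \ref{th:shrink} and \ref{th:level} give the corresponding lower bounds for the shrinking projection method and the level method.

The lower bounds are the main contribution. Classical oracle lower bounds of order $N^{-1/2}$ use a dimension of order $N$ \cite{Nem}, so they are consistent with the complexity $n\log(1/\varepsilon)$. Exponential examples are known for Kelley's method \cite{Nem}, which the level method was designed to stabilize, and for Wolfe's minimum norm method \cite{DHR}. We know of no earlier lower bound in polylogarithmic dimension for the methods treated here.

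Several tools are borrowed. Part (i) follows from the fact that the iterates form a self-contracted sequence, together with the mean width argument of Manselli and Pucci \cite{MP}; see also \cite{DDDL}. We also recall an announcement of unpublished work by Angel, Bubeck, Merch\'an and Nazarov with exponential upper and lower bounds for the length of self-contracted curves, and we claim no novelty for that geometric fact. The lower bounds use the helices of von Neumann and Schoenberg \cite{vNS} and Maurey's sampling argument. The dimension $\log^3N$ arises as in the known low-rank approximations of the triangular all-ones matrix \cite{ALSV}.

Section \ref{sec:pre} collects the facts that we use. Section \ref{sec:method} states the method and proves the upper bounds. Section \ref{sec:lower} constructs the worst-case examples, and Section \ref{sec:final} describes what remains open.

\section{Preliminaries}\label{sec:pre}

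We write $P_K$ for the metric projection onto a nonempty closed convex set $K\subseteq\R^n$, and $\mathbb B$ for the closed unit ball. The first lemma is standard \cite{BC}.

\begin{lemma}\label{lem:proj}
\begin{itemize}
\item[{\rm(a)}] If $z\in K$, then $\|P_K(x)-z\|^2\le\|x-z\|^2-\|x-P_K(x)\|^2$.
\item[{\rm(b)}] Let $K$ be given by finitely many affine inequalities $a_i\le0$, and let $p\in K$. Then $p=P_K(x)$ if and only if $x-p$ is a nonnegative combination of the gradients of those $a_i$ that vanish at $p$.
\item[{\rm(c)}] If $W$ is a closed convex cone with polar cone $W^\circ$, then $v=P_W(v)+P_{W^\circ}(v)$ for every $v$, and the two summands are orthogonal.
\end{itemize}
\end{lemma}

\begin{lemma}[Rogers and Shephard \cite{RS}]\label{lem:RS}
Every compact convex set $K\subseteq\R^n$ satisfies $\operatorname{vol}(K-K)\le\binom{2n}{n}\operatorname{vol}(K)\le4^n\operatorname{vol}(K)$.
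\end{lemma}

The next lemma allows us to specify a mapping at finitely many points only.

\begin{lemma}\label{lem:int}
Let $\ell>0$. Suppose that a vector $G(z)$ and a number $\varphi(z)$ are given for each $z$ in a finite subset of $\R^n$, and put
\begin{equation}\label{E}
E(z,z')=\varphi(z)-\varphi(z')-\la G(z'),z-z'\ra-\frac{\|G(z)-G(z')\|^2}{2\ell}.
\end{equation}
\begin{itemize}
\item[{\rm(a)}] If $E(z,z')+E(z',z)\ge0$ for all pairs, then $G$ has a monotone $\ell$-Lipschitz extension to $\R^n$.
\item[{\rm(b)}] If $E(z,z')\ge0$ for all pairs, then this extension can be chosen to be the gradient of a convex function.
\end{itemize}
\end{lemma}

The hypothesis of (a) says that $z\mapsto z-2G(z)/\ell$ is nonexpansive. Kirszbraun's theorem gives a nonexpansive extension $V$, and $\ell(I-V)/2$ has the required properties. Part (b) is the interpolation theorem of Taylor, Hendrickx and Glineur \cite{THG}.

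\section{The Subgradient Extragradient Method with Memory}\label{sec:method}

\begin{algorithm}\label{MEM}{\bf(The method with memory)}
Take the parameters of Algorithm \ref{MSEM}.

{\bf Step 0}: Choose $x^0\in\R^n$ and put $K_{-1}=\R^n$, $k=0$.

{\bf Step 1}: Find $\alpha_k$ and $y^k$ as in Algorithm \ref{MSEM}. Stop if $x^k=y^k$.

{\bf Step 2}: With $\rho_k$, $T_k$ and $H_k$ from \eqref{rho}--\eqref{H}, put $K_k=K_{k-1}\cap T_k\cap H_k$ and
\begin{equation}\label{step}
x^{k+1}=P_{K_k}(x^k-\gamma\rho_k\alpha_kF(y^k)).
\end{equation}
Increase $k$ by one and go to {\bf Step 1}.
\end{algorithm}

If the method stops, then $x^k$ solves \eqref{vi} and we regard all later residuals as zero. The sums below run over the iterations that are completed.

\subsection{Convergence Analysis}

We work under the hypotheses of \cite{DGJ}.

\begin{condition}\label{c1}
$SOL(C,F)\ne\emptyset$.
\end{condition}

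\begin{condition}\label{c2}
$F$ is monotone and $L$-Lipschitz continuous on $\R^n$.
\end{condition}

Every trial stepsize not exceeding $\mu/L$ is accepted, so $\min\{\sigma,\beta\mu/L\}\le\alpha_k\le\sigma$. By \eqref{y} we have $C\subseteq T_k$. Each solution $x^*$ also satisfies
\[
\la F(y^k),y^k-x^*\ra\ge\la F(x^*),y^k-x^*\ra\ge0.
\]
Hence $SOL(C,F)\subseteq K_k$, and \eqref{step} is well defined.

The contraction inequality of \cite{DGJ} holds at every point of $K_k$.

\begin{lemma}\label{lem:contr}
Put $\Delta_k=\rho_k\|d^k\|$. Then
\begin{equation}\label{depth}
\sqrt{1-\mu^2}\,\|x^k-y^k\|\le\Delta_k\le\|x^k-y^k\|,
\end{equation}
and every $z\in K_k$ satisfies
\begin{gather}
\la d^k,x^k-z\ra\ge\Delta_k\|d^k\|,\label{sep}\\
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\gamma(2-\gamma)\Delta_k^2.\label{fejer}
\end{gather}
\end{lemma}

\textit{Proof.}
We omit the index $k$ and write $x^+=x^{k+1}$. The line search gives $\|x-y-d\|\le\mu\|x-y\|$, so $d\ne0$ and $\rho>0$. The vector $\rho d$ is the projection of $x-y$ onto the line spanned by $d$. Thus
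\[
0\le\|x-y\|^2-\Delta^2=\|x-y-\rho d\|^2\le\mu^2\|x-y\|^2,
\]
which is \eqref{depth}.

Since $d=(x-\alpha F(x)-y)+\alpha F(y)$, every $z\in T_k\cap H_k$ satisfies
\begin{equation}\label{chain}
\la d,z-y\ra\le\alpha\la F(y),z-y\ra\le0.
\end{equation}
This gives \eqref{sep}. Now use Lemma \ref{lem:proj}(a), followed by \eqref{chain} at $z$ and at $x^+$:
\begin{align*}
\|x^+-z\|^2&\le\|x-z\|^2-\|x-x^+\|^2-2\gamma\rho\alpha\la F(y),x^+-z\ra\\
&\le\|x-z\|^2-\|x-x^+\|^2-2\gamma\rho\la d,x^+-y\ra\\
&=\|x-z\|^2-\|x-x^+-\gamma\rho d\|^2-\gamma(2-\gamma)\Delta^2.\qquad\Box
\end{align*}

All later iterates lie in $K_k$, so they may be used as the point $z$. This is where memory enters the next theorem, which implies Theorem \ref{main}(i).

\begin{theorem}\label{th:upper}
Under Conditions \ref{c1} and \ref{c2}, the iterates of Algorithm \ref{MEM} converge to a solution of \eqref{vi}, and
\[
\sum_k\|x^k-y^k\|^2\le\frac{D^2}{\gamma(2-\gamma)(1-\mu^2)},\qquad
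\sum_k\|x^k-y^k\|\le\frac{3(n+1)4^nD}{\sqrt{1-\mu^2}}.
\]
\end{theorem}

\textit{Proof.}
Let $x^*$ be the solution nearest to $x^0$. Taking $z=x^*$ in \eqref{fejer} gives the first estimate and $\|x^k-x^*\|\le D$. If the run is infinite, choose a subsequence on which $x^k\to\hat x$ and $\alpha_k\to\alpha>0$. Then $\hat x=P_C(\hat x-\alpha F(\hat x))$, so $\hat x$ is a solution. By \eqref{fejer} with $z=\hat x$, the whole sequence converges to $\hat x$.

For the second estimate, consider the iterates $x^0,\dots,x^{N+1}$ and fix $k\le N$. If $k<i\le j\le N+1$, then $x^j$ belongs to $K_k,\dots,K_{i-1}$. Hence \eqref{fejer} gives $\|x^i-x^j\|\le\|x^k-x^j\|$, and
\[
2\la x^k-x^i,x^k-x^j\ra=\|x^k-x^i\|^2+\|x^k-x^j\|^2-\|x^i-x^j\|^2\ge0.
\]
Therefore the convex cone $W$ generated by the vectors $x^k-x^j$, $k<j\le N+1$, is contained in $-W^\circ$. Put $\Gamma=(-W^\circ)\cap\mathbb B$. Lemma \ref{lem:proj}(c) gives $\mathbb B\subseteq\Gamma-\Gamma$, and Lemma \ref{lem:RS} gives $\operatorname{vol}(\Gamma)\ge4^{-n}\operatorname{vol}(\mathbb B)$. Consequently the set
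\[
\Gamma'=\frac n{n+1}\,\Gamma+\frac1{n+1}\,\frac{d^k}{\|d^k\|}\subseteq\mathbb B
\]
has volume at least $4^{-n}\operatorname{vol}(\mathbb B)/3$.

Let $h_k(v)=\max_{k\le j\le N+1}\la v,x^j-x^*\ra$, and let $m_k$ be the mean of $h_k$ over $\mathbb B$. We have $h_k\ge h_{k+1}$ everywhere. By \eqref{sep} and the definition of $\Gamma$, we have $h_k-h_{k+1}\ge\Delta_k/(n+1)$ on $\Gamma'$. It follows that
\[
\Delta_k\le3(n+1)4^n(m_k-m_{k+1}).
\]
Sum over $k$ and use $m_0\le D$, $m_{N+1}=0$ and \eqref{depth}. $\Box$

\begin{remark}\label{rem:plane}
\begin{itemize}
\item[{\rm(1)}] Theorem \ref{th:upper} fails without memory. Put
\begin{equation}\label{ell}
\ell=\min\{\mu,\sigma L,1/2\}.
\end{equation}
Let $C=\R^2$, $\theta=\ell/\sqrt N$ and $F(x_1,x_2)=(\theta/\sigma)(-x_2,x_1)$. Algorithm \ref{MSEM} then has $\alpha_k=\sigma$, $\|x^k-y^k\|=\theta\|x^k\|$ and
\[
\|x^{k+1}\|^2=\|x^k\|^2-\gamma(2-\gamma)\Delta_k^2\ge(1-\theta^2)\|x^k\|^2.
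\]
Hence $\res_N\ge\ell D/(2\sqrt N)$.
\item[{\rm(2)}] Monotonicity was used only to place $x^*$ in every $H_k$. Theorem \ref{th:upper} therefore also holds for pseudomonotone Lipschitz mappings.
\end{itemize}
\end{remark}

\section{Worst-case examples}\label{sec:lower}

\subsection{Staircases}

We first reduce the lower bounds to a question about systems of linear inequalities.

\begin{definition}\label{def:stair}
Let $p_1,\dots,p_{N+1},g_1,\dots,g_N\in\R^m$ with $\|g_k\|\le1$, and put
\[
a_k(w)=1+\la g_k,w-p_k\ra,\qquad
\Omega_k=\{w\mid a_1(w)\le0,\dots,a_k(w)\le0\}.
\]
These data form a \texttt{staircase} of length $N$ and size $\Theta$ if
\begin{itemize}
\item[{\rm(S1)}] $p_{k+1}=P_{\Omega_k}(p_k)$ for $k\le N$;
\item[{\rm(S2)}] $\la g_i-g_k,p_i-p_k\ra\ge\frac1{50}\|g_i-g_k\|^2$ for $i,k\le N$;
\item[{\rm(S3)}] $\|p_i-p_j\|\le\Theta$ for all $i,j$, and there is a vector $e$ with $\|e\|\le\Theta$ and $\la g_k,e\ra\le-1$ for all $k$.
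\end{itemize}
The staircase is \texttt{convex} if it satisfies the following condition, which implies {\rm(S2)}:
\begin{equation}\label{convex}
\la g_k,p_k-p_i\ra\ge\tfrac1{25}\qquad(i,k\le N,\ i\ne k).
\end{equation}
An \texttt{anchored staircase} is defined in the same way as a staircase, with $p_{k+1}=P_{\Omega_k}(p_1)$ in place of {\rm(S1)}.
\end{definition}

Each $p_k$ violates its own inequality by $1$ and satisfies all earlier ones. Note also that $\Theta\ge1$.

The next lemma makes Algorithm \ref{MEM} follow a given staircase. The first iteration creates a half-space $H_0$ that acts as a wall. Afterwards $-F$ points almost perpendicularly into the wall, so the later half-spaces meet it at a small angle. This lets a mapping with a small Lipschitz constant steer the iterates along the wall.

\begin{lemma}\label{lem:real}
Suppose that $\R^m$ contains a staircase of length $N$ and size $\Theta$. Then there are a half-space $C\subset\R^{m+2}$, a point $x^0\in C$ and a mapping $F$ satisfying Conditions \ref{c1} and \ref{c2} for which Algorithm \ref{MEM} has $\alpha_k=\sigma$ and
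\[
\res_N\ge cD/\Theta>0.
\]
Here $c$ depends only on the number $\ell$ in \eqref{ell}. If the staircase is convex, then $F$ can be chosen to be the gradient of a convex function. For an anchored staircase, the same bound holds when \eqref{step} is replaced by $x^{k+1}=P_{K_k}(x^0)$.
\end{lemma}

\textit{Proof.}
Write points as $(w,s,u)\in\R^m\times\R\times\R$. Let $\nu=(0,0,1)$ and $C=\{u\ge0\}$. Put
\[
\eta=\frac\ell{200},\quad r=\sqrt\eta,\quad Z=\frac{3\Theta}\eta,\quad U=\frac{12Z}\ell,\quad
p_*=p_{N+1}+\frac2\eta e,\quad\bar x=(p_1,4r,0).
\]
For $1\le k\le N$ let
\[
b_k=\sqrt{\eta-\eta^2\|g_k\|^2},\qquad G_k=(\eta g_k,-b_k,0).
\]
Then $\|G_k\|=r$ and $a_k(p_*)\le-2/\eta$. Since $b_k\ge\eta$, we also have $|b_i-b_k|\le\eta\|g_i-g_k\|$, and so
\begin{equation}\label{Gdiff}
\|G_i-G_k\|^2\le2\eta^2\|g_i-g_k\|^2.
\end{equation}
We prescribe the following data, where $1\le k\le N$. The points $x^k$ and $y^k$ will turn out to be the iterates.
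\[
\begin{array}{l|l|l}
z&G(z)&\varphi(z)\\ \hline
x^k=(p_k,0,0)&G_k&0\\
y^k=x^k-G_k&G_k&-\eta\\
y^0=(p_*,0,0)&(0,r,0)&-1\\
x^*=(p_*,-r/\ell,0)&0&-1-1/400\\
x^0=\bar x+U\nu&\bar x-y^0+Z\nu&6Z^2/\ell
\end{array}
\]

\emph{Extension of the data.}
We estimate the quantities \eqref{E}. First let $z=x^i-\theta G_i$ with $\theta\in\{0,1\}$, and let $z'\in\{x^k,y^k\}$, where $i,k\ge1$. We have $\varphi(z')+\la G_k,z-z'\ra=\la G_k,z-x^k\ra$. By \eqref{Gdiff},
\begin{align*}
E(z,z')&=\eta\la g_k,p_k-p_i\ra-\Big(\frac\theta2+\frac1{2\ell}\Big)\|G_i-G_k\|^2\\
&\ge\eta\Big(\la g_k,p_k-p_i\ra-\frac{\|g_i-g_k\|^2}{100}\Big).
\end{align*}
Thus (S2) gives $E(z,z')+E(z',z)\ge0$, and \eqref{convex} gives $E(z,z')\ge0$.

For all remaining pairs, $E$ is nonnegative. Direct substitution gives $E(y^0,x^*)=E(x^*,y^0)=0$. Next let $z\in\{x^k,y^k\}$ with $k\ge1$, and $z'\in\{y^0,x^*\}$. The fraction in \eqref{E} is then at most $1/100$. Moreover $\la G(z'),z-z'\ra\le\eta$ and $\la G_k,z'-x^k\ra\le-2+1/200$. Hence
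\[
E(z,z')\ge1-2\eta-\tfrac1{100}>0,\qquad
E(z',z)\ge1-\tfrac1{400}-\tfrac1{200}-\tfrac1{100}>0.
\]
Finally, every listed point $z\ne x^0$ satisfies $\|z-\bar x\|\le Z$, $\|G(z)\|\le1$ and $-2\le\varphi(z)\le0$, and both $z$ and $G(z)$ are orthogonal to $\nu$. Therefore $\|G(x^0)-G(z)\|^2\le6Z^2$, and
\[
E(x^0,z)\ge\frac{3Z^2}\ell-Z\ge0,\qquad
E(z,x^0)\ge ZU-2-Z^2-\frac{9Z^2}\ell\ge0.
\]

Extend $G$ by Lemma \ref{lem:int}, and define $F=(G+U\nu)/\sigma$. This mapping is monotone and $(\ell/\sigma)$-Lipschitz, and it is the gradient of a convex function when the staircase is convex. The line search always accepts $\sigma$. The point $x^*$ solves \eqref{vi}, because it lies on $\{u=0\}$ and $F(x^*)$ is a positive multiple of $\nu$.

\emph{The half-spaces.}
We have $x^0-\sigma F(x^0)=y^0-Z\nu$, and $x^k-\sigma F(x^k)=y^k-U\nu$ for $k\ge1$. So Step 1 at $x^k$ returns $y^k$, and $T_k=C$. Put $v_k=\sigma F(y^k)$. This is an outer normal of $H_k$, and
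\[
H_0=\{rs+Uu\le0\},\qquad H_k=\{\eta a_k(w)-b_ks+Uu\le0\}\quad(k\ge1).
\]
The constraints $C$ and $H_0$ are active at every point with $s=u=0$. Let $W$ be the convex cone generated by their outer normals $-\nu$ and $v_0=(0,r,U)$. For $i\ge1$,
\begin{equation}\label{lift}
\eta(g_i,0,0)-v_i=\frac{b_i}r\,v_0-U\Big(1+\frac{b_i}r\Big)\nu\in W.
\end{equation}

\emph{The iterates.}
Since $\|d^0\|\ge(1-\ell)\|x^0-y^0\|$, we have $\rho_0\le2$. Thus
\[
x^0-\gamma\rho_0v_0-x^1=(4-\gamma\rho_0)v_0-3U\nu\in W,
\]
and the first iteration returns $x^1$ by Lemma \ref{lem:proj}(b).

Now let $1\le k<N$. Then $\rho_k=1$ and $x^{k+1}\in K_k$. By (S1), we can write $p_k-p_{k+1}=\sum_{i=1}^k\lambda_ig_i$ with $\lambda_i\ge0$ and $\lambda_ia_i(p_{k+1})=0$. Since $a_k(p_k)=1$, $a_k(p_{k+1})\le0$ and $\|g_k\|\le1$,
\[
1\le\|p_k-p_{k+1}\|^2=\sum_{i=1}^k\lambda_ia_i(p_k)\le\lambda_k.
\]
By \eqref{lift},
\[
x^k-\gamma v_k-x^{k+1}\in\Big(\frac{\lambda_k}\eta-\gamma\Big)v_k+\sum_{i=1}^{k-1}\frac{\lambda_i}\eta v_i+W.
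\]
All coefficients are nonnegative, and the positive ones belong to constraints that are active at $x^{k+1}$. Hence \eqref{step} returns $x^{k+1}$.

For an anchored staircase, write instead
\[
x^0-x^{k+1}=(4v_0-3U\nu)+(p_1-p_{k+1},0,0)\qquad(0\le k<N).
\]
Expanding $p_1-p_{k+1}$ in the active vectors $g_i$ and using \eqref{lift} shows that $x^{k+1}=P_{K_k}(x^0)$.

In both cases $\res_N=r$, while $D\le\|x^0-x^*\|\le U+Z\le39\Theta/(\eta\ell)$. The lemma follows with $c=r\eta\ell/39$. $\Box$

\subsection{Staircases in low dimension}

A sequence of $N$ orthonormal steps is a staircase of size $\sqrt N$ in $\R^N$. We shall imitate it in far fewer dimensions. The main tool is a short sum of sines that approximates the sign function. A half-integer is an element of $\mathbb Z+\frac12$.

\begin{lemma}\label{lem:sine}
Let $M\ge2$ be an integer and $B=\log(8000\pi M)$. There is a function $\psi(\tau)=\sum_{j=1}^Jc_j\sin(\omega_j\tau)$, with $J=O(\log^3M)$, $c_j>0$, $\sum_jc_j\le B$ and $0<\omega_j\le\pi$, such that
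\begin{itemize}
\item[{\rm(a)}] $|\psi(\tau)-1|\le10^{-3}$ at every half-integer $\tau\in(0,2M]$;
\item[{\rm(b)}] $\psi\ge0$ on $[0,1]$ and $\psi\ge1/2$ on $[1,2M]$.
\end{itemize}
\end{lemma}

\textit{Proof.}
Let $\varrho(\omega)=1/(\pi\sin(\omega/2))$, which is at most $1/\omega$ on $(0,\pi]$, and put $\psi_0(\tau)=\int_0^\pi\sin(\omega\tau)\varrho(\omega)\,d\omega$. Then $\psi_0(1/2)=1$ and, for $\tau\ge0$,
\[
\psi_0(\tau+1)-\psi_0(\tau)=\frac{2\cos(\pi\tau)}{\pi(\tau+1/2)}.
\]
So $\psi_0=1$ at the positive half-integers. The function $\varrho(\omega)-2/(\pi\omega)$ is bounded. Dirichlet's integral and the Riemann--Lebesgue lemma therefore give $\psi_0(\tau)\to1$ as $\tau\to\infty$. The differences above, taken at $\tau,\tau+1,\dots$, form an alternating series with decreasing terms. Hence $|\psi_0(\tau)-1|\le4/(3\pi)<0.43$ for $\tau\ge1$.

Every $\sin(\omega_j\tau)$ is nonnegative on $[0,1]$. It thus suffices to approximate $\psi_0$ on $[0,2M]$ within $\epsilon=10^{-3}$. Omitting the frequencies below $\omega_0=\epsilon/(8M)$ changes $\psi_0$ by at most $\epsilon/4$ on this interval. The remaining mass $B_0=\int_{\omega_0}^\pi\varrho$ is at most $B$. Draw $\omega_1,\dots,\omega_J$ independently from $[\omega_0,\pi]$ with density $\varrho/B_0$, and take $c_j=B_0/J$. Hoeffding's inequality gives, for each $\tau$,
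\[
\Pr\big(|\psi(\tau)-\mathbb E\psi(\tau)|>\epsilon/4\big)\le2\exp\Big(-\frac{J\epsilon^2}{32B^2}\Big).
\]
The function $\psi-\mathbb E\psi$ is $2\pi B$-Lipschitz. It is therefore enough to bound it by $\epsilon/4$ on a grid of mesh $\epsilon/(8\pi B)$, which has $O(MB)$ points. By the union bound, this happens with positive probability for some $J=O(B^2\log(MB))=O(\log^3M)$. $\Box$
\vskip 2mm

Such sums define sequences of unit vectors. Let
\[
\Phi(\tau)=c_0\tau+\sum_{j=1}^{J'}c_j\sin(\omega_j\tau),\qquad c_j\ge0,\quad0<\omega_j\le\pi,\quad\Phi(\tfrac12)>0.
\]
For $k\in\mathbb Z$ define $g_k\in\R^{2J'+1}$ by
\begin{equation}\label{helix}
g_k=\Phi(\tfrac12)^{-1/2}\Big(\sqrt{c_0/2},\ \Big(\sqrt{c_j\sin(\omega_j/2)}\,(\cos k\omega_j,\sin k\omega_j)\Big)_{j=1}^{J'}\Big).
\end{equation}
Their inner products do not depend on $k$:
\[
\kappa(h):=\la g_k,g_{k+h}\ra=\frac{\Phi(h+\frac12)-\Phi(h-\frac12)}{2\Phi(\frac12)}.
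\]
In particular $\|g_k\|=1$. With $S(h)=\sum_{j=1}^h\kappa(j)$ and $S(0)=0$, we obtain
\begin{gather}
1+2S(h)=\frac{\Phi(h+\frac12)}{\Phi(\frac12)},\qquad
\Big\|\sum_{j=1}^hg_{k+j}\Big\|^2=\sum_{j=0}^{h-1}(1+2S(j)),\label{sums}\\
\Big\la g_k,\sum_{j=1}^Ng_j\Big\ra=1+S(k-1)+S(N-k)\qquad(1\le k\le N).\label{ahead}
\end{gather}

The first construction superposes copies of $\psi$ on widely separated scales. Each copy takes over where the preceding one ceases to be positive.

\begin{lemma}\label{lem:mono}
For every $\delta\in(0,1/2]$ there are integers $M\ge2$ and $J\ge1$ with the following property. For all integers $q\ge0$ and $N\ge1$, the space $\R^{2qJ+1}$ contains a staircase of length $N$ and size $\Theta$, where
\[
\Theta^2=2M^{\delta q}\big(N+N^2M^{-q}\big).
\]
\end{lemma}

\textit{Proof.}
Choose $M$ so large that $A:=16B\le M^\delta$, and take $\psi$ and $J$ from Lemma \ref{lem:sine}. For $q=0$ use $p_k=-k$, $g_k=1$ and $e=-1$. For $q\ge1$ let
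\[
\Phi(\tau)=\tilde\psi(\tau)+\sum_{i=1}^{q-1}A^i\psi(\tau/M^i)+A^q\tau/M^q,
\]
where $\tilde\psi(\tau)=\psi(\tau)+\frac12(\psi(\tau+1)+\psi(\tau-1))$. Passing from $\psi$ to $\tilde\psi$ multiplies $c_j$ by $1+\cos\omega_j\in[0,2]$. So $\Phi$ has nonnegative coefficients and $qJ$ frequencies. We number its summands $0,\dots,q$.

Summands $1,\dots,q$ are nonnegative on $[0,M]$. At $\tau=1/2$ their sum is at most $2B\sum_{i\ge1}(A/M)^i\le A^2/(4M)\le1/4$. Since $\psi$ is odd, Lemma \ref{lem:sine}(a) gives $1/2\le\Phi(\frac12)\le3/2$. It also gives $\Phi(\tau)\ge3/2$ at the half-integers in $[3/2,M]$.

For $\tau\ge M$, let $i\le q$ be the largest integer with $M^i\le\tau$. Summand $i$ is at least $A^i/2$, and the later summands are nonnegative. The earlier ones have total absolute value at most $2B\sum_{l<i}A^l\le A^i/4$. Hence $\Phi(\tau)\ge A/4\ge3/2$. The same geometric sum shows that $\Phi(\tau)\le A^q(1+\tau/M^q)$ for all $\tau\ge0$. By \eqref{sums}, the vectors \eqref{helix} satisfy
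\begin{equation}\label{Sbound}
1\le1+2S(h)\le2A^q(1+N/M^q)\qquad(0\le h<N).
\end{equation}

Put $p_1=0$, $p_{k+1}=p_k-g_k$ and $e=-\sum_{j=1}^Ng_j$. Then $a_k(p_{k+1+h})=-S(h)\le0$ for $h\ge0$. Thus $p_{k+1}$ lies in $\Omega_k$ and is the projection of $p_k$ onto $\{a_k\le0\}$, which proves (S1). By \eqref{sums}, $\|p_{i+1}-p_{k+1}\|=\|p_i-p_k\|$. Squaring gives $\la g_i-g_k,p_i-p_k\ra=\frac12\|g_i-g_k\|^2$, which proves (S2). Property (S3) follows from \eqref{sums}--\eqref{Sbound}. $\Box$
\vskip 2mm

In a convex staircase, each $a_k$ must be smaller at all earlier points than at $p_k$. We achieve this by making consecutive normals form an obtuse angle, so that two inequalities are active at each step.

\begin{lemma}\label{lem:conv}
For every $N\ge2$ there is a convex staircase of length $N$ and size $4\sqrt N$ in dimension $O(\log^3N)$.
\end{lemma}

\textit{Proof.}
Take $\psi$ from Lemma \ref{lem:sine} with $M=N+1$, and let
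\[
\Phi(\tau)=\psi(\tau)-\tfrac13\big(\psi(\tau+1)+\psi(\tau-1)\big)+\tfrac16\big(\psi(\tau+2)+\psi(\tau-2)\big).
\]
This multiplies $c_j$ by $1-\frac23\cos\omega_j+\frac13\cos2\omega_j\ge0$. Up to errors of at most $0.002$, we have $\Phi(\frac12)=1$, $\Phi(\frac32)=\frac13$ and $\Phi(h+\frac12)=\frac23$ for $2\le h\le N$. For the vectors \eqref{helix}, formula \eqref{sums} then gives
\[
t:=-S(1)\in[0.33,0.34],\qquad S(h)\in[-0.17,-0.16]\quad(2\le h\le N).
\]
Consequently $\kappa(1)=-t$, $\kappa(2)\le0.18$ and $|\kappa(h)|\le0.01$ for $3\le h\le N$. Define
\begin{equation}\label{twotap}
p_1=0,\qquad p_2=-g_1,\qquad p_{k+1}=p_k-\frac{g_k+tg_{k-1}}{1-t^2}\quad(2\le k\le N).
\end{equation}

We have $a_k(p_{k+1})=0$ for every $k$. Summing the next $h\ge1$ steps gives
\[
(1-t^2)\,a_k(p_{k+1+h})=-S(h)-t\big(1+S(h-1)\big).
\]
The right-hand side vanishes for $h=1$. For $h\ge2$ it is at most $0.17-0.33\cdot0.66<0$. So $p_{k+1}\in\Omega_k$, and both $a_k$ and (for $k\ge2$) $a_{k-1}$ vanish there. Now (S1) follows from \eqref{twotap} and Lemma \ref{lem:proj}(b).

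We turn to \eqref{convex}. For $i>k$ we have $\la g_k,p_k-p_i\ra=1-a_k(p_i)\ge1$. For $i=k-h\ge2$ with $h\ge1$,
\[
(1-t^2)\la g_k,p_k-p_i\ra=-S(h)-t\big(S(h+1)+t\big).
\]
This is at least $0.33\cdot0.82>0.27$ if $h=1$, and at least $0.16-0.34\cdot0.18>0.09$ if $h\ge2$. Finally,
\[
\la g_k,p_k-p_1\ra=\la g_k,p_k-p_2\ra-\kappa(k-1).
\]
This equals $t$ for $k=2$, is at least $0.27-0.18$ for $k=3$, and is at least $0.09-0.01$ for $k\ge4$. All these bounds exceed $1/25$.

For (S3) take $e=-4\sum_{j=1}^Ng_j$. By \eqref{ahead}, $\la g_k,e\ra\le-4(1-0.68)<-1$. Since $S\le0$, formula \eqref{sums} shows that a sum of at most $N$ consecutive vectors $g_j$ has norm at most $\sqrt N$. Hence $\|e\|\le4\sqrt N$ and $\|p_i-p_j\|\le1+\sqrt N/(1-t)\le4\sqrt N$. $\Box$
\vskip 2mm

We can now complete the proof of the main result.
\vskip 2mm

\textit{Proof of Theorem \ref{main}.}
Part (i) follows from Theorem \ref{th:upper}. A staircase remains one in any larger space, so (iii) follows from Lemmas \ref{lem:real} and \ref{lem:conv}.

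For (ii) we may assume $\delta\le1/2$. Apply Lemma \ref{lem:mono} with
\[
q=\min\Big\{\Big\lfloor\frac{n-3}{2J}\Big\rfloor,\ \lceil\log_MN\rceil\Big\}.
\]
The resulting staircase fits in $\R^{n-2}$. If $q=\lceil\log_MN\rceil$, then $N\le M^q\le MN$ and $\Theta^2\le4MN^{1+\delta}$. Otherwise $M^q<N$, so that $\Theta^2\le4N^22^{-q/2}$, and $q>(n-3)/(2J)-1$. In either case Lemma \ref{lem:real} gives the claimed bound. $\Box$

\subsection{The shrinking projection method and the level method}

The shrinking projection rule \cite{TTK} is widely used to obtain strong convergence in Hilbert spaces. In our setting it replaces \eqref{step} by $x^{k+1}=P_{K_k}(x^0)$.

\begin{theorem}\label{th:shrink}
Fix $\sigma,\beta,\mu$, $L>0$ and $\delta>0$. There are $c,c_0>0$ such that the following holds for all $N\ge2$ and $n\ge c_0\log N$. For some problem in $\R^n$ satisfying Conditions \ref{c1} and \ref{c2} and some $x^0\in C$, the shrinking projection method has $\res_N\ge cDN^{-1/2-\delta}>0$.
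\end{theorem}

\textit{Proof.}
Fix an integer $M\ge2$. Let $\Lambda_q=4(5M)^q$, $N_0=0$ and $N_{q+1}=M(N_q+3)$. By a recursion of Klee--Minty type, we construct points $p_1=0,p_2,\dots,p_{N_q+1}$ in $\R^{2Mq}$ and affine functions $a_1,\dots,a_{N_q}$, with gradients $g_k$, such that
\begin{itemize}
\item[(a)] $a_k(p_k)=1$, $a_k(p_i)\le1$ for $i<k$, and $a_k(p_i)\le0$ for $i>k$;
\item[(b)] each $-p_k$ equals $\sum_{i<k}\lambda_ig_i$ for some $\lambda_i\ge0$ with $\lambda_ia_i(p_k)=0$ and $\sum_i\lambda_i\le\Lambda_q$;
\item[(c)] $\|g_k\|^2\le\sum_{l<q}2/\Lambda_l\le1$.
\end{itemize}
For $q=0$ there is only the point $0$.

Given level $q$, with variable $w$, write $\Lambda=\Lambda_q$ and add $2M$ Euclidean coordinates $\sqrt\Lambda\,\xi_j$ and $\sqrt\Lambda\,\zeta_j$, $1\le j\le M$. The new sequence consists of $M$ rounds. During round $j$, the pair $(\xi_l,\zeta_l)$ equals $(1,2)$ for $l<j$ and $(0,0)$ for $l>j$. The round consists of the following points and functions, in this order:
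\[
\begin{array}{l|l}
(w;\xi_j,\zeta_j)&\text{affine function}\\ \hline
(0;0,0)&1-\zeta_j\\
(0;0,1)&1-\xi_j\\
(p_k;1,1),\quad k=1,\dots,N_q&a_k(w)+\xi_j-\zeta_j\\
(p_{N_q+1};1,1)&1+\xi_j-\zeta_j
\end{array}
\]
The last round is followed by the point $e$ at which $w=0$ and all pairs equal $(1,2)$.

At every new point, $w$ is one of the old points, so $a_k(w)\le1$. Moreover $\xi_j-\zeta_j$ is never positive, and it equals $-1$ after round $j$. Property (a) can now be read from the table, and (c) is immediate.

For (b), each finished round $l$ receives the multipliers $3\Lambda$ on $1-\xi_l$ and $2\Lambda$ on $1+\xi_l-\zeta_l$. In the current round, the point $(0;0,0)$ needs no further multiplier, and $(0;0,1)$ needs $\Lambda$ on $1-\zeta_j$. At $(p_k;1,1)$, $k\le N_q+1$, put the old multipliers of $p_k$ on the functions $a_i(w)+\xi_j-\zeta_j$. If their sum is $\Lambda'\le\Lambda$, add $\Lambda+\Lambda'$ on $1-\xi_j$ and $\Lambda-\Lambda'$ on $1-\zeta_j$. In each case the functions used vanish at the point, and their weighted gradients add up to its negative. The multipliers sum to at most $5M\Lambda$. This completes the induction.

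For $q\ge1$ the table gives $\la g_k,e\ra\le-1$ for all $k$. By (a) and (b), $\|p_k\|^2=\sum_i\lambda_ia_i(0)\le\Lambda_q$. For $i\ne k$,
\[
\la g_i-g_k,p_i-p_k\ra=2-a_i(p_k)-a_k(p_i)\ge1\ge\tfrac14\|g_i-g_k\|^2.
\]
Together with Lemma \ref{lem:proj}(b), this shows that we have an anchored staircase of length $N_q\ge M^q$ and size $2\sqrt{\Lambda_q}$. Choose $M$ with $5\le M^{2\delta}$, take $q=\lceil\log_MN\rceil$, and keep the first $N$ steps. The dimension is $O(\log N)$ and the size is $O(N^{1/2+\delta})$. Lemma \ref{lem:real} finishes the proof. $\Box$
\vskip 2mm

We finally consider the level method \cite{LNN} for minimizing a convex function $f$ over a compact convex set $Q$. Let $f_k$ be the maximum of the linearizations of $f$ at $x^0,\dots,x^k$. For a parameter $\theta\in(0,1)$, the method takes
\[
l_k=(1-\theta)\min_Qf_k+\theta\min_{i\le k}f(x^i),\qquad
x^{k+1}=P_{\{x\in Q\mid f_k(x)\le l_k\}}(x^k).
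\]
For $1$-Lipschitz $f$, its error after $N$ steps is $O(\operatorname{diam}(Q)/\sqrt N)$ \cite{LNN}. This bound is attained in polylogarithmic dimension.

\begin{theorem}\label{th:level}
For every $\theta\in(0,1)$ and $N\ge2$ there are $n=O(\log^3N)$, a $1$-Lipschitz convex piecewise affine function $f$ on $\R^n$, a compact convex set $Q$ and a point $x^0\in Q$ such that the level method satisfies
\[
\min_{k\le N}f(x^k)-\min_Qf\ge\frac{\operatorname{diam}(Q)}{10\sqrt N}>0.
\]
The function $f$ is differentiable at $x^0,\dots,x^N$, so the choice of subgradients plays no role.
\end{theorem}

\textit{Proof.}
Take the staircase of Lemma \ref{lem:conv}, put $\Lambda=\theta/(1-\theta)$, and let
\begin{gather*}
f(w,u)=\max\{u,a_1(w),\dots,a_N(w)\},\qquad x^0=(p_1,2),\\
Q=\{w\mid\|w-p_{N+1}\|\le4(1+\Lambda)\sqrt N\}\times[-\Lambda,2].
\end{gather*}
By \eqref{convex}, $a_k(p_i)\le24/25$ for distinct $i,k\le N$. The linearization at $x^0$ is therefore the function $u$. Since $u\le f_k\le f$ and $f(p_{N+1}+\Lambda e,-\Lambda)=-\Lambda$, we have $\min_Qf_k=\min_Qf=-\Lambda$ for all $k$. In particular $l_0=\theta$ and $x^1=(p_1,\theta)$.

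Suppose that $1\le k\le N$ and that $x^i=(p_i,u_i)$ with $0\le u_i<1$ for $1\le i\le k$. At $x^i$ the only active piece of $f$ is $a_i$, and $f(x^i)=1$. Hence $l_k=0$ and $\{f_k\le0\}=\Omega_k\times(-\infty,0]$. By (S1), the projection of $x^k$ onto this set is $(p_{k+1},0)$. This point lies in $Q$, so it equals $x^{k+1}$.

By induction, the error after $N$ steps is $1+\Lambda$. On the other hand, $\operatorname{diam}(Q)\le(1+\Lambda)(8\sqrt N+2)\le10(1+\Lambda)\sqrt N$. $\Box$

\begin{remark}
In this example the objective value does not decrease at all between iterations $1$ and $N$. With $\varepsilon=1/(20\sqrt N)$, reaching the error $\varepsilon\operatorname{diam}(Q)$ takes more than $1/(400\varepsilon^2)$ iterations, whereas $n\log(1/\varepsilon)=O(\log^4(1/\varepsilon))$. No polynomial in $n$ and $\log(1/\varepsilon)$ can therefore bound the iteration count of the level method.
\end{remark}

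\section{Final Remarks}\label{sec:final}

Keeping all half-spaces improves the worst-case residual of the modified subgradient extragradient method from $N^{-1/2}$ to $1/N$ in fixed dimension, but any improvement of the exponent $1/2$ requires a constant exponential in the dimension. The examples exploit the rule of moving to a nearest point of the remaining region. They are not lower bounds for all first-order methods, and they do not conflict with the good behavior of memory on typical problems.

Three questions remain. We have not determined the base of the exponential in Theorem \ref{main}. The smallest dimension in which the exact order $N^{-1/2}$ occurs lies between constant multiples of $\log N$ and $\log^3N$. Finally, the proof of Theorem \ref{th:upper} does not apply to the shrinking projection method, whose rate in fixed dimension we leave open.

\end{document}
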